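\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{proposition}{\bfseries Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Bounding the Expected Hitting Time of Evolutionary Neural Architecture Search Algorithms by Counting Threshold Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evolutionary computation-based neural architecture search (ENAS) looks for a good network by mutating and selecting encoded architectures. Lv, Qian, Yen, and Sun gave four lower bounds on the expected hitting time (EHT) of ($\lambda$+$\lambda$)-ENAS algorithms, covering two one-bit mutations, $q$-bit mutation, and bitwise mutation. Their proof combines the average drift theorem, four lemmas on transition probabilities, and a drift calculation for each operator. This paper derives all four bounds from one observation: a run that moves from distance $d$ to the optimum crosses each of the thresholds $1,\ldots,d$. Counting the crossings gives a short lemma, from which each bound follows in a few lines. Neither a drift theorem nor a formula for the distribution of an offspring's distance is used. The original statements leave a generation index unquantified. We make its meaning precise, and a case study shows that it cannot be chosen freely.
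\end{abstract}

\begin{IEEEkeywords}
Evolutionary neural architecture search, expected hitting time, lower bounds, threshold crossings.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{eural} architecture search (NAS) treats the choice of a network structure as an optimization problem~\cite{elsken}. Its evolutionary form, ENAS, maintains a population of architectures and improves it generation by generation. Since evaluating an architecture usually requires training it, one would like to know how many generations are unavoidable. This is a question about lower bounds on the expected hitting time (EHT), the mean number of generations before the optimum appears.

Several methods give such bounds for evolutionary algorithms. Additive drift analysis~\cite{heyao01} compares the initial distance from the optimum with the expected progress in one step. Average drift analysis~\cite{jagerskupper,heyao17} also averages this progress over the current population. Elementary proofs of the drift theorems are given in~\cite{heyao17,lenglersteger} and~\cite[Theorem 5.2]{kotzing}. Fitness-level methods~\cite{sudholt,doerrkotzing} add up the waiting times on the levels of a monotone process. The convergence-based method~\cite{yuzhou} uses the probability of entering the optimal set in the next step.

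For ENAS, Lv \emph{et al.}~\cite{lv} obtained four lower bounds that apply to any fitness function with a unique optimum. They first compute the distribution of an offspring's distance for each mutation operator. They then pass to transition probabilities of populations, to the point-wise drift, and to the average drift, and finally invoke the theorem of He and Yao~\cite{heyao17}. For the multi-bit operators, the drift is extracted from the distribution of the closest offspring by summation by parts. Later analyses of ENAS~\cite{lvfirst,lvmulti} concern particular fitness functions, and we know of no other proof of these four bounds.

This paper gives a direct proof. Its contributions are the following.
\begin{enumerate}
\item We bound the EHT by counting crossings of distance thresholds. This single lemma is proved from first principles and serves all four operators.
\item We deduce Theorems 1--4 of~\cite{lv} with no loss in the bounds and no added hypothesis. The drift theorem, the four transition lemmas, the distribution of the closest offspring, and the summation by parts all become unnecessary.
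\item We show that the generation index in the bounds must be read as ``for some $t$'' and not as ``for every $t$''.
\end{enumerate}

The model and the four expressions are due to~\cite{lv}, and counting crossings is a classical device in probability~\cite{doob}. The nearest idea in runtime analysis is that of Doerr and K\"otzing~\cite{doerrkotzing}, who use the fact that every visited level has to be left. Levels can be skipped, so their method needs visit probabilities. Thresholds cannot be skipped, even by a process that is not monotone. Our count is also related to the telescoping sum in the proof of the average drift theorem~\cite{heyao17}, from which inequality~\eqref{eq:count} below could be derived as well. The simplification comes from counting thresholds instead of jump lengths: the only event to be estimated is that some offspring falls below a given threshold.

Section~\ref{sec:pre} fixes the model and the meaning of the bounds. Section~\ref{sec:method} proves the crossing lemma, and Section~\ref{sec:bounds} deduces the four theorems. Section~\ref{sec:case}, on which these proofs do not depend, examines an example. Section~\ref{sec:end} concludes.

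\section{Preliminaries}\label{sec:pre}

This section recalls the setting of~\cite{lv}.

\subsection{Search Space of NAS}

An architecture is a string of length $n=n_1+n_2$ in
\[
S=\{0,1\}^{n_1}\times\{0,1,\ldots,L\}^{n_2},\qquad L\ge1 .
\]
The first part records the edges and the second the node operations. For networks with $v$ nodes, $n_1=v(v-1)/2$ and $n_2=v-2$. The fitness function $f$ has a unique maximizer $s^*$, and $d(x)$ denotes the Hamming distance from $x$ to $s^*$. Every string has $Q=n_1+Ln_2$ neighbors, that is, strings differing from it in exactly one position.

\subsection{Mutation-Based ENAS Algorithms}

To mutate a position is to replace its symbol by another symbol of its alphabet, chosen uniformly and independently. The four operators are as follows.
\begin{itemize}
\item \textbf{Mutation\#1} mutates one uniformly chosen position.
\item \textbf{Mutation\#2} returns a uniformly chosen neighbor.
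\item \textbf{Mutation\#3} mutates a uniformly chosen set of $q$ positions, where $1\le q\le n$.
\item \textbf{Mutation\#4} mutates each position independently with probability $1/n$.
\end{itemize}

A population is a multiset of $\lambda$ strings. The ($\lambda$+$\lambda$)-ENAS algorithm draws its $\lambda$ parents without repetition (non-repeated selection), mutates them, and keeps the best $\lambda$ of the $2\lambda$ strings. We use only two properties of a generation:
\begin{itemize}
\item[(A1)] Each member of the population produces one offspring, independently of the others.
\item[(A2)] Each member of the next population is a parent or an offspring.
\end{itemize}

\subsection{Markov Chain Modeling}

For a population $X$, put $d(X)=\min_{x\in X}d(x)$. Let $\chi_d$ be the set of populations at distance $d$, and let $\chi^*=\chi_0$. Let $\chi_d^\gamma$ consist of the populations in $\chi_d$ with exactly $\gamma$ members at distance $d$.

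The population in generation $t$ is $\xi_t$, and its distribution is $\pi_t$. We allow any initial distribution with $\pi_0(\chi^*)<1$, including the uniform one used in~\cite{lv}. The chain is frozen at the hitting time $T=\inf\{t\ge0:\xi_t\in\chi^*\}$, which may be infinite. Thus
\begin{equation}\label{eq:basic}
P(T>t)=1-\pi_t(\chi^*),\qquad
\E[T]=\sum_{t\ge0}P(T>t),\qquad
\E[d(\xi_0)]=\sum_{d=1}^n d\,\pi_0(\chi_d)>0 .
\end{equation}

\subsection{Form of the Lower Bounds}\label{sec:form}

Each bound in~\cite{lv} has the form
\begin{equation}\label{eq:B}
B_t(g)=\frac{(1-\pi_t(\chi^*))\sum_{d=1}^n d\,\pi_0(\chi_d)}{\sum_{X\notin\chi^*}g(X)\,\pi_t(X)}
\end{equation}
for a function $g\ge0$. Throughout, the index of $B_t$ ranges over the generations with $P(T>t)>0$, and a zero denominator gives the value $+\infty$.

The statements in~\cite{lv} do not quantify $t$. The average drift theorem applied there requires a drift bound valid in every generation, so the result established is $\E[T]\ge\inf_t B_t(g)$. We prove that $\E[T]\ge B_t(g)$ holds for some $t$, which implies this. Section~\ref{sec:case} shows that the inequality need not hold for every $t$.

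\section{The Proposed Method}\label{sec:method}

Let $y$ be the offspring of a string $x$. As in~\cite{lv}, $P^m(x,y)$ denotes the probability that the offspring's distance takes a given value $d_y$. For an integer $k$ and a population $X$, define
\begin{equation}\label{eq:h}
a_k(x)=P(d(y)\ge k)=\sum_{d_y\ge k}P^m(x,y),
\qquad
h(X)=\sum_{k=1}^{d(X)}\Bigl(1-\prod_{x\in X}a_k(x)\Bigr),
\end{equation}
where the product counts multiplicities. By (A1), the $k$-th term of $h(X)$ is the probability that some offspring of $X$ has distance less than $k$.

\begin{lemma}\label{lem}
If $g(X)\ge h(X)$ for all $X\notin\chi^*$, then $\E[T]\ge B_t(g)$ for some $t$.
\end{lemma}

\begin{IEEEproof}
We may assume $\E[T]<\infty$, so that the run reaches distance $0$ almost surely. Say that generation $t$ \emph{crosses} the threshold $k\ge1$ if $d(\xi_t)\ge k>d(\xi_{t+1})$. The run crosses each of $1,\ldots,d(\xi_0)$, so it makes at least $d(\xi_0)$ crossings.

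Given $\xi_t=X$, only thresholds $k\le d(X)$ can be crossed. No parent has distance less than such a $k$, so by (A2) a crossing requires an offspring at distance less than $k$. The expected number of crossings in this generation is therefore at most $h(X)\le g(X)$. Summing over the generations gives
\begin{equation}\label{eq:count}
\E[d(\xi_0)]\le\sum_t\sum_{X\notin\chi^*}g(X)\,\pi_t(X)
=\E[d(\xi_0)]\sum_t\frac{P(T>t)}{B_t(g)} .
\end{equation}
If every $B_t(g)$ exceeded $\E[T]$, the last sum would be less than $\sum_tP(T>t)/\E[T]=1$, a contradiction.
\end{IEEEproof}

\section{Lower Bounds Analysis}\label{sec:bounds}

It remains to bound $h$ for each operator. The theorems are numbered as in~\cite{lv}.

\subsection{($\lambda$+$\lambda$)-ENAS algorithm with one-bit mutation}

\begin{theorem}\label{t1}
With \textbf{Mutation\#1}, for some $t$,
\begin{equation}\label{eq:t1}
\E[T]\ge
\frac{n\,(1-\pi_t(\chi^*))\sum_{d=1}^n d\,\pi_0(\chi_d)}
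{\sum_{d=1}^n d\sum_{\gamma=1}^{\lambda}\gamma\,\pi_t(\chi_d^\gamma)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $X\in\chi_d^\gamma$ with $d\ge1$. A mutation lowers the distance by at most one. Hence only the term $k=d$ contributes to $h(X)$, and it is the probability that at least one of the $\gamma$ parents at distance $d$ produces a closer neighbor. Such a parent has exactly $d$ closer neighbors, one for each wrong position. It produces each of them with probability $1/n$ or $1/(nL)$. By the union bound, $h(X)\le\gamma d/n$. Apply Lemma~\ref{lem} with $g=\gamma d/n$ on $\chi_d^\gamma$.
\end{IEEEproof}

\begin{theorem}\label{t2}
With \textbf{Mutation\#2}, for some $t$,
\begin{equation}\label{eq:t2}
\E[T]\ge
\frac{Q\,(1-\pi_t(\chi^*))\sum_{d=1}^n d\,\pi_0(\chi_d)}
{\sum_{d=1}^n d\sum_{\gamma=1}^{\lambda}\gamma\,\pi_t(\chi_d^\gamma)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
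Each neighbor now has probability $1/Q$, so the same argument applies with $g=\gamma d/Q$.
\end{IEEEproof}

\subsection{($\lambda$+$\lambda$)-ENAS algorithm with multi-bit mutation}

The other two bounds of~\cite{lv} are expressed through the quantity
\[
m(d,k)=\min_{x:\,d(x)\in[d,n]}\ \sum_{d_y\ge k}P^m(x,y)=\min_{x:\,d(x)\ge d}a_k(x),
\]
where $P^m$ belongs to the operator in use. If $X\in\chi_d$, each of the $\lambda$ factors $a_k(x)$ in~\eqref{eq:h} is at least $m(d,k)$. Hence, for any mutation operator,
\begin{equation}\label{eq:multi}
h(X)\le\sum_{k=1}^{d}\bigl(1-m(d,k)^\lambda\bigr),\qquad X\in\chi_d .
\end{equation}

\begin{theorem}\label{t3}
With \textbf{Mutation\#3}, for some $t$,
\begin{equation}\label{eq:t3}
\E[T]\ge
\frac{(1-\pi_t(\chi^*))\sum_{d=1}^n d\,\pi_0(\chi_d)}
{\sum_{d=1}^n\bigl(q-\sum_{j=0}^{q-1}m(d,d-j)^\lambda\bigr)\pi_t(\chi_d)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
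A parent at distance at least $d$ has its offspring at distance at least $\max\{0,d-q\}$. Thus $1-m(d,k)^\lambda=0$ when $k\le0$ or $k\le d-q$. The sum in~\eqref{eq:multi} is therefore unchanged if it is taken over $k=d-j$ with $0\le j\le q-1$. Apply Lemma~\ref{lem} with this sum as $g$.
\end{IEEEproof}

Equation~\eqref{eq:t3} is the bound reached at the end of the proof of Theorem~3 in~\cite{lv}. The statement printed there restricts the sum defining $m(d,d-j)$ to $d-j\le d_y\le d$. This can only decrease $m$ and increase the denominator, so the printed version follows with the same $t$.

\begin{theorem}\label{t4}
With \textbf{Mutation\#4}, for some $t$,
\begin{equation}\label{eq:t4}
\E[T]\ge
\frac{(1-\pi_t(\chi^*))\sum_{d=1}^n d\,\pi_0(\chi_d)}
{\sum_{d=1}^n\bigl(d-\sum_{k=1}^{d}m(d,k)^\lambda\bigr)\pi_t(\chi_d)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem} with the right-hand side of~\eqref{eq:multi} as $g$.
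\end{IEEEproof}

This completes the proof of all four bounds. The values of $P^m$ are needed only to evaluate the last two numerically, and they can be read from one polynomial. Suppose that $x$ has $d_1$ wrong edge positions and $d_2$ wrong operation positions. Let $u$ mark a mutated position, and let $z$ mark a position that is wrong in the offspring. Taking one factor per position gives
\[
G_x(u,z)=(z+u)^{d_1}\,(1+uz)^{n_1-d_1}
\Bigl(z+u\,\frac{1+(L-1)z}{L}\Bigr)^{d_2}(1+uz)^{n_2-d_2}.
\]
The coefficient of $u^qz^{d_y}$ is the sum, over all sets of $q$ positions, of the probability that mutating the set leads to distance $d_y$. Dividing it by $\binom nq$ gives $P^m(x,y)$ for Mutation\#3. Averaging this over $q\sim\mathrm{Bin}(n,1/n)$ gives $P^m(x,y)$ for Mutation\#4. After binomial expansion, these are Equations (7) and (8) of~\cite{lv}.

\section{Case Study}\label{sec:case}

We use ONEMAX to show that the quantifier on $t$ cannot be strengthened to ``for every $t$''. Take $\lambda=L=q=1$, $n\ge2$, and $f(x)=n-d(x)$, and start from a uniformly random non-optimal string.

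\begin{proposition}
In this example, for each of the four operators, the right-hand side of the corresponding bound~\eqref{eq:t1}, \eqref{eq:t2}, \eqref{eq:t3}, or~\eqref{eq:t4} exceeds $\E[T]$ for all sufficiently large $t$.
\end{proposition}

\begin{IEEEproof}
Let $p$ be the probability of mutating one prescribed position and no other. It equals $1/n$ for the first three operators and $(1/n)(1-1/n)^{n-1}$ for the fourth. It is also the largest probability with which a non-optimal string produces $s^*$, so $1-m(1,1)=p$. Since $Q=n$, the function $g$ used in each of the four proofs equals $p$ on $\chi_1$.

The distance $D_t=d(\xi_t)$ never increases. From the value $d$ it decreases with probability at least $dp$, and with probability exactly $p$ if $d=1$. Adding the waiting times and using $P(D_0\ge2)>0$, we obtain
\begin{equation}\label{eq:upper}
\E[T]\le\E\Bigl[\sum_{d=1}^{D_0}\frac1{dp}\Bigr]<\frac{\E[D_0]}{p}.
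\end{equation}

A decrease from $d$ lowers $\binom d2$ by at least $d-1$, and $dp\,(d-1)=2p\binom d2$. Hence $\E\binom{D_{t+1}}2\le(1-2p)\,\E\binom{D_t}2$. It follows that
\[
P(D_t\ge2)\le\binom n2(1-2p)^t,
\qquad\text{whereas}\qquad
P(D_t=1)\ge\pi_0(\chi_1)(1-p)^t .
\]
Thus $P(D_t=1\mid T>t)\to1$. Since $g$ is bounded,
\[
B_t(g)=\frac{\E[D_0]}{\E[g(\xi_t)\mid T>t]}\longrightarrow\frac{\E[D_0]}{p},
\]
and this limit exceeds $\E[T]$ by~\eqref{eq:upper}.
\end{IEEEproof}

Consequently, the population distribution of a single, arbitrarily chosen generation does not certify a lower bound through these formulas. An estimate of $B_t(g)$ from below that is valid in all generations does.

\section{Conclusion}\label{sec:end}

The four EHT lower bounds of Lv \emph{et al.} follow from one count of threshold crossings. A union bound over the closer neighbors gives the two one-bit theorems. Bounding each factor of a product by its minimum gives the two multi-bit theorems, which turn out to be the same formula. The fitness function enters only through $s^*$ and the distributions $\pi_t$, so estimating those distributions remains the problem-specific part of an application. The count does not depend on how offspring are created. An extension to crossover would require an estimate of the probability that some offspring falls below a given threshold.

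\end{document}
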